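# A Short Proof of the Lower Bound for Error-Tolerant Learning of Partitions with a Same-Cluster Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** DePavia, Medrano Martín del Campo and Tani gave a lower bound on the number of same-cluster queries needed to learn a partition of $n$ elements into $k$ clusters when up to $\ell$ answers are wrong. We give a short, self-contained proof: exchange two colors, then sum a $k\times k$ table of query counts along its cyclic diagonals. This yields the full bound when $k$ is unknown, and when $k\ge2$ is known as an upper bound on the number of clusters. When the learner is promised *exactly* $k$ nonempty clusters, the original proof has a gap, which we close only in part. Under that promise we prove the full bound for $n\ge\min\{k,2\ell+1\}^2$, and lose at most $\binom k2$ queries otherwise.

## 1 Introduction

Many clustering tasks are carried out by testing objects two at a time, and some of the tests may fail. DePavia, Medrano Martín del Campo and Tani [5] model this as the *$\ell$-bounded error partition learning* ($\ell$-BEPL) problem. A partition of an $n$-element set is hidden, and the learner adaptively asks whether two elements share a cluster. The oracle answers $+1$ (yes) or $-1$ (no), and may be wrong up to $\ell$ times. Pairs may be repeated, and the partition must be recovered exactly.

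The main theorem of [5] states that, for a partition with $k<n$ clusters, the worst-case number of queries is at least

$$
L:=n(k-1)-\binom k2+\max\left\{\frac{\ell-1}{2}\,n+\frac k2,\ 0\right\}+\ell, \tag{1}
$$

whether or not $k$ is known. Our proof is guided by the equivalent formula

$$
2(L-\ell)=\max\{(\ell+1)n,\ 2n-k\}+(k-2)(2n-k). \tag{2}
$$

Tabulate the queries by the clusters of their two elements. Two cyclic diagonals of the table account for the maximum in (2), and each of the other $k-2$ accounts for $2n-k$.

### 1.1 Background and Related Results

**Clustering with same-cluster oracles.** For $\ell=0$, the bound is due to Liu and Mukherjee [7] and matches the algorithm of Reyzin and Srivastava [9]. Their adversary answers $-1$ whenever it can. Both [5] and this paper use that adversary. The later paper [6] develops the faulty model further and gives algorithms of asymptotically optimal query complexity.

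**Uniquely colorable graphs.** Any two color classes of a uniquely colorable graph induce a connected subgraph. This classical use of Kempe's color exchange (see [3]) underlies the edge bound of Truszczyński [10] and Xu [11], on which [5] and [7] rely. We prove the fact where we need it.

**Rényi-Ulam games.** Searching with lies is surveyed by Pelc [8]. Two ideas below come from [5]: moving a single element to another cluster, and gaining $\ell$ queries by switching to a rival partition at the end. We phrase the second as a truncation of the game, in the manner of Berlekamp's translation bound [1].

### 1.2 Our Results

Knowing $k$ can mean a promise of *at most* $k$ clusters, as in [2, 4], or of *exactly* $k$ clusters. The game in [5] is defined with the exact promise, but its analysis needs partitions with $k-1$ clusters to be possible too (see Section 4). Our main result covers the at-most-$k$ promise and the case of unknown $k$.

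**Theorem 1.** *Let $2\le k<n$ and $\ell\ge0$. Any algorithm that solves $\ell$-BEPL on all partitions with at most $k$ clusters makes at least $L$ queries in the worst case over partitions with exactly $k$ clusters. In particular, this holds for algorithms that do not know $k$, and for these it also holds when $k=1<n$.*

If $k=1$ is known, no query is needed, so this case must be excluded from the statement in [5].

The proof in [5] passes through unique and unique surjective colorability, splits the queries on each pair of clusters into four kinds, and minimizes a piecewise-linear function of $k$ variables. Our proof, in Section 3, dispenses with these steps. One color exchange gives both inequalities that we need, and the new step, the cyclic summation, turns them directly into (2).

The exact promise needs further arguments, which are not used for Theorem 1.

**Theorem 2.** *Let $2\le k<n$ and $\ell\ge0$. Any algorithm that solves $\ell$-BEPL on all partitions with exactly $k$ clusters makes, in the worst case,*

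1. *at least $L$ queries if $n\ge\min\{k,\,2\ell+1\}^2$;*
2. *at least $L-\binom k2$ queries in all cases.*

Theorem 2 falls short of the literal claim of [5] when $k$ and $2\ell+1$ both exceed $\sqrt n$. We do not know whether that claim holds throughout this range.

## 2 Technical Preliminaries

**Partitions and colorings.** Let $V=\{1,\dots,n\}$. A *$k$-partition* of $V$ has exactly $k$ nonempty clusters. A *$k$-coloring* of a graph on $V$ is a map $V\to\mathbb Z_k$ that gives adjacent vertices different colors. It need not use every color. Its nonempty color classes form a partition.

**Costs.** At any point of a run, the *cost* of a partition is the number of answers so far that it contradicts. A partition is *live* if its cost is at most $\ell$. It is *admissible* if the algorithm is required to be correct on it. An algorithm cannot stop while two admissible partitions are live.

**Algorithms.** Fix an algorithm. It never errs, so we may fix any random choices it makes. Let $q$ be its worst-case number of queries when the hidden partition is a $k$-partition. We may assume that $q$ is finite and, by adding dummy queries, that the algorithm never stops before query $q$.

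## 3 The Rényi-Ulam Correlation Clustering Game

As in [5], we regard a run as a game in which a *responder* chooses the answers and tries to keep two admissible partitions live. In all our settings, every $k$-partition is admissible and there are at least two admissible partitions. We inspect the game $\ell$ rounds before its end.

**Lemma 3.** *Let $T=\max\{q-\ell,0\}$. If a $k$-partition $\mathcal C$ has cost $0$ after $T$ answers, then every other admissible partition has cost at least $\ell+1$. Moreover, $q=T+\ell$.*

*Proof.* Suppose another admissible partition $\mathcal C'$ is live. Answer the next $q-T\le\ell$ queries according to $\mathcal C'$. Both partitions are then live after $q$ answers, so the algorithm cannot stop, contrary to the definition of $q$. At the start every partition has cost $0$, so $T\neq0$, and hence $T=q-\ell$. ∎

### 3.1 Lower bound on the length of the game

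*Proof of Theorem 1.* Let $k\ge2$, and let $H$ be the graph on $V$ whose edges are the pairs answered $-1$. For $T$ rounds, the responder answers $-1$ unless this would leave $H$ without a $k$-coloring.

A pair is answered $+1$ only if it is monochromatic in every $k$-coloring of $H$, and this remains true as $H$ grows. Hence **every $k$-coloring of $H$ has cost $0$.** After round $T$, fix one that uses all $k$ colors, splitting classes if necessary. Call its partition $\mathcal C=\{C_a\}_{a\in\mathbb Z_k}$, and put $n_a=|C_a|$.

Let $m_{ab}$ be the number of queries between $C_a$ and $C_b$, where $m_{aa}$ counts each query inside $C_a$ twice. Then $\sum_{a,b}m_{ab}=2T$.

*Exchanging two colors.* Let $a\ne b$, and exchange the colors $a$ and $b$ on a nonempty proper subset $S$ of $C_a\cup C_b$. This reverses the correct answer exactly on the pairs between $S$ and $(C_a\cup C_b)\setminus S$. The new partition therefore differs from $\mathcal C$, and its cost is the number of queries on those pairs. It has at most $k$ clusters, so by Lemma 3 this cost is at least $\ell+1$.

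Taking $S=\{v\}$ and summing over $v\in C_a$ gives

$$
m_{aa}+m_{ab}\ge(\ell+1)n_a. \tag{3}
$$

If $H[C_a\cup C_b]$ were disconnected, taking $S$ to be a component would give a $k$-coloring of $H$, which has cost $0$. So this graph is connected, and

$$
m_{ab}\ge n_a+n_b-1. \tag{4}
$$

*Summing along diagonals.* For $j\in\mathbb Z_k$, put $M_j=\sum_a m_{a,a+j}$. By (3), $M_0+M_1\ge(\ell+1)n$. By (4), $M_j\ge2n-k$ for every $j\ne0$. Therefore

$$
2T=(M_0+M_1)+\sum_{j=2}^{k-1}M_j\ \ge\ \max\{(\ell+1)n,\ 2n-k\}+(k-2)(2n-k).
$$

By (2), $q=T+\ell\ge L$.

Finally, if $k=1$ is unknown, answer $+1$ for $T$ rounds. By Lemma 3, splitting off any one element costs at least $\ell+1$. Thus $2T\ge(\ell+1)n\ge2(L-\ell)$. ∎

## 4 Singleton Clusters and the Exact Promise

If $C_a=\{v\}$, moving $v$ to $C_b$ leaves only $k-1$ clusters. Under the exact promise this partition is not admissible, so (3) can fail. The proof of Lemma 5 in [5] makes this move for every element.

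The resulting count can indeed be wrong. Take $n=3$, $k=2$, $\ell=3$, and query $12,\ 13,\ 23,\ 23,\ 23$. The responder answers $-1,-1,+1,+1,+1$. Now $\{\{1\},\{2,3\}\}$ has cost $0$ and the other two $2$-partitions have cost $4$. The game has ended after five rounds, whereas the proof in [5] asserts that this responder forces at least $L-\ell=6$.

This example refutes a step of that proof, not the bound itself. Appendix A proves Theorem 2 by changing the responder so that it either exploits singletons or avoids them.

## 5 Conclusion and Future Directions

For unknown $k$, and under the at-most-$k$ promise, the bound (1) follows from one color exchange and one summation. Under the exact promise, it remains to decide whether the loss of at most $\binom k2$ queries in Theorem 2 can be removed when $n<\min\{k,2\ell+1\}^2$.

## Appendix A. Proof of Theorem 2

Throughout, $2\le k<n$ and only $k$-partitions are admissible. Put $L_0=n(k-1)-\binom k2$. The right side of (4), summed over ordered pairs $a\ne b$, equals $2L_0$. For $\ell=0$ we have $L=L_0$, and for $\ell\ge1$,

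$$
2(L-\ell)=2L_0+\ell n-(n-k). \tag{5}
$$

A *merge* of a $(k+1)$-partition is a $k$-partition obtained by uniting two of its clusters. The first lemma is a standard weight argument for liar games. The idea of answering according to a $(k+1)$-partition appears, to our recollection, in [6].

**Lemma 4.** *Suppose that after $t$ answers at least two merges of a $(k+1)$-partition $\mathcal D$ are live. Let $\Phi$ be the sum of $\max\{\ell+1-\mathrm{cost},\,0\}$ over all merges of $\mathcal D$. Then $q\ge t+\Phi-1$.*

*Proof.* While three or more merges are live, answer according to $\mathcal D$. Each such answer contradicts at most one merge. Once exactly two are live, answer according to the costlier one, breaking ties arbitrarily.

Every answer lowers the sum by at most $1$, and leaves at least two merges live if the sum was at least $3$. So two merges are still live after $\Phi-2$ further answers. ∎

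**Lemma 5.** *If $q<L$, then $\ell\ge1$ and there is an integer $s$ with $1\le s\le k-1$ and $n-s\le2(n-k)$ such that*

$$
2(q-\ell)\ge 2L_0+\ell\max\{n-s,\ s(s-1)\}.
$$

*Proof.* Use the responder and notation of Section 3.1. By Lemma 3, there is a first time $t$, with $1\le t\le T$, at which $\mathcal C$ is the only $k$-partition of cost $0$.

From time $t$ on, $H$ has no coloring with $k-1$ nonempty classes. Indeed, since $n>k$, such a coloring has a class of size at least $3$ or two classes of size $2$. It could thus be refined into two different $k$-partitions, both of cost $0$. Hence the proof of (4) is valid from time $t$ on. This gives $q\ge L_0$, so $\ell\ge1$.

At time $T$, the proof of (3) is valid whenever $n_a\ge2$. Let $s$ be the number of singleton clusters of $\mathcal C$. If $s=0$, the diagonal sum gives $q\ge L$, so $s\ge1$. Also $s\le k-1$ because $n>k$, and $n-s\le2(n-k)$ because $n\ge s+2(k-s)$.

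Fix a singleton cluster $C_z$. For each $a$ with $n_a\ge2$, inequality (3) reads

$$
m_{aa}+m_{az}\ge(n_a+n_z-1)+\ell n_a.
$$

Add these inequalities, together with (4) for all remaining ordered pairs of distinct clusters. This gives $2T\ge2L_0+\ell(n-s)$, the first bound.

For the second bound, return to time $t$. Answer $t$ contradicted a $k$-partition $\mathcal C'\ne\mathcal C$ that had cost $0$ until then. This answer was $-1$, since a $+1$ agrees with every $k$-coloring of $H$. Thus $\mathcal C'$ agrees with all positive answers so far.

Both partitions have $k$ clusters, so some cluster of $\mathcal C$ meets a cluster of $\mathcal C'$ without being contained in it. Split it into that intersection and the rest. The resulting $(k+1)$-partition $\mathcal D$ has cost $0$, and $\mathcal C$ is one of its merges.

We have $q\ge t+\Phi-1$. This follows from Lemma 4 if a second merge is live. Otherwise $\Phi=\ell+1$, and it follows from $t\le q-\ell$.

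Let $x$ be the sum of $m_{ab}-1$, at time $t$, over unordered pairs of singleton clusters of $\mathcal C$. By (4), $t\ge L_0+x$. The merge uniting such a pair has cost $m_{ab}$. Counting these merges and $\mathcal C$ gives $\Phi\ge\ell+1+\ell\binom s2-x$. Hence $q\ge L_0+\ell+\ell\binom s2$. ∎

**Lemma 6.** *If $n\ge2k$ and $\ell\ge1$, then $q\ge L-\frac12\max\{k^2-n,\,0\}$.*

*Proof.* Call a $k$-coloring of $H$ *good* if each of the $k$ colors is used at least twice. For $T$ rounds, answer $-1$ unless this would leave no good coloring. As before, every good coloring has cost $0$. By Lemma 3, they all induce the same partition $\mathcal C$. It has no singletons, so (3) holds for all $a\ne b$.

Fix $a\ne b$ and put $W=C_a\cup C_b$. No exchange on a nonempty proper subset of $W$ gives a good coloring. This has three consequences.

- An isolated vertex of $H[W]$ lies in a cluster of size $2$. Otherwise we could exchange on that vertex alone.
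- $H[W]$ has at most one isolated vertex. Two in the same cluster would leave $H[W]$ without edges. So if there were two, there would be one in each cluster, and we could exchange on that pair.
- If $S\ne W$ is a component of $H[W]$, then $S$ or $W\setminus S$ is a single isolated vertex. Indeed, the exchange on $S$ must leave a class with at most one element, so one of $C_a\cap S$, $C_b\cap S$, $C_a\setminus S$, $C_b\setminus S$ is empty. Then $S$ or $W\setminus S$ lies within one cluster, and so consists of isolated vertices.

Thus $H[W]$ has at most two components, and $m_{ab}\ge n_a+n_b-2$. If all these graphs are connected, then (4) holds and the diagonal sum gives $q\ge L$.

Otherwise some $v\in C_z$, with $n_z=2$, is isolated in some $H[C_z\cup C_b]$. Moving $v$ to $C_b$ gives a $k$-partition that contradicts only the answers inside $C_z$. By Lemma 3, $m_{zz}\ge2(\ell+1)\ge\ell n_z$. For $a\ne z$, inequality (3) reads

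$$
m_{aa}+m_{az}\ge(n_a+n_z-2)+\ell n_a.
$$

Add these bounds, together with $m_{ab}\ge n_a+n_b-2$ for all remaining ordered pairs of distinct clusters. By (5),

$$
2T\ge2L_0-k(k-1)+\ell n=2(L-\ell)-(k^2-n). \qquad∎
$$

*Proof of Theorem 2.* Suppose $q<L$. Then $\ell\ge1$, and we take $s$ from Lemma 5. Comparing that lemma with (5) gives

$$
\ell s>n-k\ge\frac{n-s}2\qquad\text{and}\qquad s(s-1)<n.
$$

Hence $s(s-1)<n<(2\ell+1)s$. It follows that $s\le2\ell+1$ and $n<(2\ell+1)^2$. Since $k^2\ge2k$, Lemma 6 also gives $n<k^2$. This proves part 1.

For part 2, Lemma 6 suffices if $n\ge2k$. If $\ell=1$, Lemma 5 and (5) give $L-q\le s/2\le\binom k2$. In the remaining case, $n<2k$ and $\ell\ge2$. Lemma 4, applied at $t=0$ to any $(k+1)$-partition, gives $2q+2\ge(\ell+1)k(k+1)$. By (2),

$$
2L+2=(k-2)(2n-k)+(\ell+1)(n+2)\le3k(k-2)+2(\ell+1)(k+1)\le(\ell+1)k(k+1).
$$

This contradicts $q<L$, so the remaining case does not occur. ∎
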